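# Single-to-single motion planning for unit squares is EXPSPACE-complete when the number of robots is given in binary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solovey and Halperin defined four decision problems for unlabeled unit-square robots translating amid polygonal obstacles and gave PSPACE lower bounds for them. The fourth, *single-to-single*, does not list the positions of the robots. It asks whether $m$ robots can be placed so that one stands at $s$, and then be moved until one stands at $t$. We prove that this problem is EXPSPACE-complete when $m$ and the coordinates are written in binary. Hardness holds for workspaces with a bounded number of vertices; these workspaces have holes and slanted edges. It follows, with no complexity assumption, that the problem in this encoding needs exponential space and has no polynomial-time reduction to the other three. The encoding matters: with $m$ in unary the problem is in PSPACE.

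## I. Introduction

A team of interchangeable robots is described by one shape and one number. If a question about the team mentions only a few positions, its input can be exponentially shorter than a list of the robots, and the usual polynomial-space algorithms no longer run in polynomial space. One might hope that a large crowd in a workspace with few vertices behaves regularly enough to make up for this. We show that it does not. Boundedly many straight walls can force a crowd of unit squares to simulate an exponentially long Turing-machine tape.

### A. Related work

Hopcroft, Schwartz and Sharir [10] proved PSPACE-hardness for rectangles of various sizes in a box. Hearn and Demaine [9] reduced the pieces to dominoes, using their nondeterministic constraint logic (NCL). Solovey and Halperin [12] used NCL to obtain the first hardness results for unlabeled robots. They treated four variants of the problem for unit squares, and remarked that they did not know whether these reduce to one another.

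Later work simplified the robots or the workspace. Brocken et al. [4] handled discs of two sizes. Abrahamsen et al. [1] proved PSPACE-hardness for unit discs amid obstacles and for unit squares in a simple polygon. In [1], [4] and [12] the number of vertices grows with the simulated instance, and the lower bound is PSPACE.

Exponentially many pieces have been considered for packing. El-Khechen et al. [6] showed that packing $2\times2$ squares into a grid polygon stays in NP when the coordinates are in binary. Ani et al. [3] obtained EXPSPACE-completeness, and higher bounds, in a non-geometric model in which stateful gadgets route an unlimited supply of robots.

We borrow several ideas. From Abrahamsen and Stade [2] we take the use of exactly one square per reference point. We also take their observation that a push spreads sideways when it crosses misaligned rows. Our starting problem is a succinct form of Wrochna's $H$-word reconfiguration [13]. As in Gottesman and Irani [8], the whole input is encoded in the size of a fixed system.

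### B. Contribution

We show that single-to-single planning for unit squares, with the number of robots and the coordinates in binary, is EXPSPACE-complete, even if the number of workspace vertices is bounded by a constant (Theorem 15). This determines how far the lower bound of [12] for this variant can be raised. To our knowledge it is the first unconditional proof of intractability for a motion-planning problem with identical squares amid polygonal obstacles.

In this encoding the problem does not reduce in polynomial time to any of the other three variants (Corollary 16). Some of its instances can be solved only by motions with doubly exponentially many linear pieces (Corollary 17).

| Source | Robots are | Workspace | Vertices | Complexity |
|---|---|---|---|---|
| [12] | polynomially many | with holes | unbounded | PSPACE-hard |
| [1] | listed | simple polygon | unbounded | PSPACE-complete |
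| **this paper** (single-to-single) | counted in binary | with holes | $O(1)$ | EXPSPACE-complete |

*Table I. Hardness results for unlabeled unit squares.*

There are two difficulties. With so few edges we cannot build a gadget for each tape cell. Instead, one slanted edge touches an exponentially long arithmetic progression of robots, and each of them acts as a vertex of a constraint graph. Also, we do not get to choose the initial placement, so the analysis must cover every placement of $m$ robots.

Section II defines the problems and proves the upper bound. Section III presents the word problem and an NCL-like model that we call hook systems. Section IV realizes hook systems by robots. Section V builds the hard hook system and proves the main theorem.

## II. Preliminaries

A robot is an open axis-parallel unit square, and its *position* is its lower-left corner. The workspace $\mathcal W$ is a closed bounded polygonal region with rational coordinates written in binary. The *free space* $\mathcal F$ is the set of positions at which a robot lies in $\mathcal W$. A *free multi-configuration* is a set of $m$ positions in $\mathcal F$ whose robots are pairwise disjoint. We write $S\equiv T$ if a continuous motion through free multi-configurations leads from $S$ to $T$. The four problems of [12] are as follows.

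1. *Multi-to-multi:* given $S$ and $T$, decide whether $S\equiv T$.
2. *Multi-to-single:* given $S$ and $t$, decide whether some $T\equiv S$ contains $t$.
3. *Multi-to-single-restricted:* the same, with a prescribed robot required to reach $t$.
4. *Single-to-single:* given $m$ and $s,t\in\mathcal F$, decide whether there are $S\equiv T$ of size $m$ with $s\in S$ and $t\in T$.

The encoding of $m$ in the last problem is not specified in [12]. We take it to be binary, and denote the input length by $L$.

**Lemma 1.** *Each of the four problems can be decided in space polynomial in $m+L$. Hence the first three are in PSPACE. Single-to-single can be decided in space $2^{O(L)}$, and is in PSPACE if $m$ is in unary.*

*Proof.* Write $\mathcal F$ as a union of polynomially many closed convex polygons, possibly degenerate, and number the robots. A *type* assigns one polygon to each robot and one of the four separating inequalities to each pair of robots. Each type defines a compact convex polytope in $\mathbb R^{2m}$, and the union of these polytopes is the set of collision-free placements. Two placements are connected exactly when they are joined by a chain of polytopes in which consecutive ones intersect. Guess the chain one type at a time, and test the intersections and the end conditions by linear programming. Savitch's theorem removes the nondeterminism. ∎

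## III. Words and hook systems

### A. Word reconfiguration

Let $(\Sigma,E)$ be a digraph on $\Sigma=\{0,\dots,q\}$ in which $0$ has no predecessor and a distinguished letter $\#$ has no successor. An *$M$-word* is a walk $w_0w_1\cdots w_{2M}$ from $0$ to $\#$. It is *initial* if all its odd-indexed letters are at least $q-2$, and *final* if they are all at most $3$. Two $M$-words are *equivalent* if they are joined by a sequence of $M$-words in which one letter changes at a time.

The next lemma adapts the construction of [13] to the boundary conditions that we need.

**Lemma 2.** *Let $\mathcal L$ be a language of nonempty binary strings that is decidable in space $O(2^\ell)$ on strings of length $\ell$. There is a digraph as above with the following property. If $M$ has binary expansion $1\xi$, then $\xi\in\mathcal L$ if and only if some initial $M$-word is equivalent to some final $M$-word.*

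*Proof.* Fix a deterministic machine that works on $2M-2$ blank cells between end markers $\vdash$ and $\dashv$. It recovers $\xi$ by counting the cells and decides whether $\xi\in\mathcal L$. If so, it fills the tape from left to right with a mark and accepts on the last cell.

Write a configuration as a string with one head symbol. Use disjoint copies of the tape alphabet to the left and to the right of the head. Let $\circ$ be the blank of the right copy and $\bullet$ the mark of the left copy. We may assume that each step involves the head and one neighbor, on a side determined by the head symbol. Each step is then a rule $\mathtt{ab}\to\mathtt{a'b'}$. Add the rules ${\vdash}\circ\to{\vdash}\mathtt h_0$ and $\mathtt h_1{\dashv}\to\bullet{\dashv}$, where $\mathtt h_0$ and $\mathtt h_1$ are the initial and accepting head symbols.

Consider the configurations together with the headless strings that use only one copy of the alphabet. This set is closed under the rules and their inverses. At most one rule applies to each of its strings, and none applies to ${\vdash}\bullet\cdots\bullet{\dashv}$. Therefore ${\vdash}\circ\cdots\circ{\dashv}$ is connected to that string by rules and inverse rules exactly when the machine accepts.

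Replace each rule that changes both symbols by
$$\mathtt{ab}\to\mathtt{Ub}\to\mathtt{UV}\to\mathtt{a'V}\to\mathtt{a'b'},$$
where $\mathtt U$ and $\mathtt V$ are new symbols. This creates no new connections between old strings. Indeed, if we substitute $\mathtt{ab}$ for each $\mathtt{UV}$, then $\mathtt a$ for each remaining $\mathtt U$ and $\mathtt b'$ for each remaining $\mathtt V$, every new step becomes an old step or no step.

We now define the letters of $\Sigma$. Each has a left set and a right set of symbols.

- Each pair $(\mathtt a,\mathtt b)$ with $\mathtt a\ne{\dashv}$ and $\mathtt b\ne{\vdash}$ is a letter, with sets $\{\mathtt a\}$ and $\{\mathtt b\}$.
- Each rule $\mathtt{ab}\to\mathtt{a'b'}$ is a letter, with sets $\{\mathtt a,\mathtt a'\}$ and $\{\mathtt b,\mathtt b'\}$.
- The letter $0$ has sets $\emptyset$ and $\{\vdash\}$. The letter $\#$ has sets $\{\dashv\}$ and $\emptyset$.

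Put $(z,z')\in E$ if the right set of $z$ meets the left set of $z'$ and the two letters are not both rules. Give the numbers $1,2,3$ to $(\vdash,\bullet),(\bullet,\bullet),(\bullet,\dashv)$, and the three largest numbers to the corresponding pairs with $\circ$.

An $M$-word spells the string $\mathtt c_1\cdots\mathtt c_{2M}$, where $\mathtt c_i$ is the unique symbol in both the right set of $w_{i-1}$ and the left set of $w_i$. End markers occur exactly at the two ends. So initial words spell the blank string, and final words spell the marked string.

A change of $w_i$ can alter only $\mathtt c_i$ and $\mathtt c_{i+1}$. It alters $\mathtt c_i$ only if $w_{i-1}$ is a rule, and then it applies that rule or its inverse to $\mathtt c_{i-1}\mathtt c_i$. The same holds for $\mathtt c_{i+1}$ and $w_{i+1}$. Conversely, suppose that all interior letters of a word are pairs. To apply a rule, replace the relevant pair by the rule, update the neighboring pair that contains the changed symbol, and replace the rule by the new pair. ∎

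### B. Hook systems

In NCL, each edge of a graph is assigned to one of its endpoints, subject to a weighted constraint at each vertex. Hook systems follow the same principle, but their graphs are described succinctly.

**Definition 3.** A *hook system* is a finite set of *bundles*. A bundle $a$ consists of the following.

- A *corner* in the plane, with a horizontal segment extending to its left and a vertical segment extending below it. One segment is *major* and the other is *minor*.
- A *size* $M_a\ge1$.
- A *sign* $\pm1$ for each segment. The two signs are opposite, except that both may be $+1$ when $M_a=1$.
- Two affine functions of $k$ with integer coefficients, nonnegative for $1\le k\le M_a$.

The bundle stands for the *hooks* $c=(a,k)$ with $1\le k\le M_a$. The values of the two functions at $k$ are denoted $b(c)$ and $d(c)$. Each hook has two *arms*, which are its own copies of the two segments. A horizontal and a vertical arm from different bundles form a *conflict* if their segments cross and have the same sign.

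We require the $x$-coordinates of all corners and left endpoints to be distinct integers, and likewise the $y$-coordinates of all corners and bottom endpoints. Let $n$ be the number of hooks, so that each arm has fewer than $n$ conflicts. Put
$$\Omega=n+2+\max_c d(c),\qquad C(c)=\Omega\, b(c)+d(c).$$

**Definition 4.** An *allowance* $R$ assigns a nonnegative integer to each arm so that, for each hook $c$,
$$\Omega\,R(\text{major arm of }c)+R(\text{minor arm of }c)\le C(c).$$
A hook $c$ is *full* if its major allowance equals $b(c)$. A *charging* assigns each conflict to one of its two arms. It *respects* $R$ if each arm $e$ is charged at most $R(e)$ times.

We write the allowances of a hook as a pair (major, minor). A full hook has minor allowance at most $d(c)$. Any other hook has major allowance at most $b(c)-1$, and it may take the allowances $(b(c)-1,\Omega)$. Thus a hook that gives up one unit on its major arm can pay for all the conflicts of its minor arm.

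## IV. From hook systems to multi-robot motion planning

Each segment becomes a corridor filled with robots. The two corridors of a bundle end at a common slanted wall, which can touch one robot for each hook. Throughout this section, statements about horizontal arms also hold for vertical arms, with the coordinates exchanged.

### A. Corridors

Set
$$\Lambda=1+\max_cC(c),\quad K=4\Lambda,\quad D=(K+1)(n+1),\quad Z=10D,\quad \delta=\frac1{8(K+\Omega)},$$
and scale the drawing by $Z$.

Fix a bundle $a$ and take its corner as the origin. Let its horizontal and vertical segments have lengths $\lambda,\lambda'$ and signs $\sigma,\sigma'$. Let $(\omega,\omega')$ be $(\Omega,1)$ if the horizontal segment is major, and $(1,\Omega)$ otherwise. The *contact* of hook $(a,k)$ is the point
$$(i_k,j_k)=((K+1)k,\,-Kk).$$
The contacts lie on the line $g=0$, where $g(x,y)=Kx+(K+1)y$. Define integers $\mu_0,\mu_1$ by the following identity in $k$:
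$$\mu_0+\mu_1k=-\omega(Z+\sigma j_k)-\omega'(Z+\sigma' i_k)-C(a,k).$$
For an integer $\rho$, put
$$\varepsilon=\frac{\omega}{\rho K+\mu_1},\qquad \varepsilon'=\frac{\omega'}{\rho(K+1)+\mu_1}.$$
Choose $\rho$ so large that $0<\varepsilon,\varepsilon'\le\delta/(2Z)$, and that $|\mu_1(x+y)+\mu_0|<\rho/2$ whenever $|x|,|y|\le\lambda+\lambda'$. A value polynomial in the other parameters suffices.

The slanted wall is given by
$$\rho\, g(x,y)+\mu_1(x+y)+\mu_0\le0. \tag{1}$$
In the range $|x|,|y|\le\lambda+\lambda'$, the inequality $g\le-\frac12$ implies (1), and (1) implies $g<\frac12$.

Let $F_a$ be the set of points that satisfy (1) and
$$1-K(M_a+1)\le y\le-1+\delta,\qquad x\ge-\lambda+\varepsilon(Z+\sigma y). \tag{2}$$
Let $F'_a$ be the set of points that satisfy (1) and
$$1\le x\le (K+1)(M_a+1)-1+\delta,\qquad y\ge-\lambda'+\varepsilon'(Z+\sigma' x).$$
Both sets are convex and lie in the range above. The *corridors* of $a$ are $F_a+[0,1]^2$ and $F'_a+[0,1]^2$. The workspace $\mathcal W$ is the union of the corridors of all bundles. By the choice of $Z$, two corridors of different bundles are either more than $3D$ apart, or cross completely at distance more than $3D$ from their ends.

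The constants were chosen for the following reason. For a position $(i_k+u,\,j_k+v)$, let
$$h=u/\varepsilon-(Z+\sigma j_k),\qquad h'=v/\varepsilon'-(Z+\sigma' i_k). \tag{3}$$
Since $i_k+j_k=k$, substitution shows that (1) is exactly
$$\omega h+\omega'h'\le C(a,k). \tag{4}$$

**Lemma 5.** *The free space is the union of the sets $F_a$ and $F'_a$.*

*Proof.* These sets are clearly free. Conversely, take a closed unit square in $\mathcal W$. Its $y$-range lies within that of a horizontal corridor, or its $x$-range lies within that of a vertical corridor. Otherwise it would contain a point outside every corridor. By symmetry, assume that it lies in the horizontal slab of bundle $a$.

Within this slab, one component of $\mathcal W$ is covered by the two corridors of $a$. Every other component lies in a single vertical corridor. If the square lies in a single corridor, the claim follows from convexity. In the remaining case, note that within the slab both corridors of $a$ lie on the inner side of the slanted wall and of the left end wall. So the position of the square satisfies (1) and (2). ∎

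The *sites* of the horizontal corridor are the integer points $(i,j)$ with $-K(M_a+1)<j<0$, $i\ge-\lambda$ and $g(i,j)\le0$. The sites of the vertical corridor are those with $0<i<(K+1)(M_a+1)$, $j\ge-\lambda'$ and $g(i,j)\le0$. Among these sites, exactly the contacts have $g=0$.

**The number $m$ of robots is the total number of distinct sites.**

**Lemma 6.** *In every free multi-configuration of $m$ robots, rounding coordinates down is a bijection from robots to sites. No robot changes its site during a motion.*

*Proof.* Rounding down a point of $F_a$ or $F'_a$ gives an integer point with $g<\frac12$, and hence a site. Two robots with the same site would overlap, so we have a bijection. During a motion, each rounded coordinate is an integer-valued upper semicontinuous function of time, and the sum of all of them is constant. Each is therefore locally constant. ∎

Write the position of the robot of site $(i,j)$ as $(i+u,j+v)$, with $u,v\in[0,1)$. Only robots at neighboring sites can collide. They are disjoint exactly when the following conditions hold:

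- horizontal neighbors satisfy $u_{\rm left}\le u_{\rm right}$;
- vertical neighbors satisfy $v_{\rm lower}\le v_{\rm upper}$;
- diagonal neighbors satisfy $u_{\rm left}\le u_{\rm right}$ or $v_{\rm lower}\le v_{\rm upper}$.

Two diagonal pairs of sites surround a grid vertex $(x,y)$. Its *$(+1)$-pair* is $\{(x-1,y),(x,y-1)\}$, and its *$(-1)$-pair* is $\{(x-1,y-1),(x,y)\}$. In a $\sigma$-pair, the row of the left site exceeds that of the right site by $\sigma$. Likewise, the column of the lower site exceeds that of the upper site by $\sigma$.

### B. Tracks and layouts

Consider the horizontal arm of hook $(a,k)$. For $0\le r\le\Lambda$, its *lane* $r$ is the grid line between rows $j_k+\sigma r$ and $j_k+\sigma(r+1)$. The lanes of different horizontal arms occupy disjoint bands. The *box* of a conflict is the rectangle in which the bands of its two arms meet. The boxes of an arm are disjoint and lie strictly between $x=-\lambda$ and $x=-D$.

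A *track* for an arm with allowance $R$ is a sequence of integers
$$-\lambda=x_0\le x_1\le\dots\le x_R\le x_{R+1}=-D.$$
It is a staircase that follows lane $R-p$ from $x_p$ to $x_{p+1}$. Its *steps* are $x_1,\dots,x_R$. Its *plain vertices* are the grid vertices of lane $R-p$ strictly between $x_p$ and $x_{p+1}$, for $0\le p\le R$. Steps at $-\lambda$ are disregarded, so a track is also a track for any larger allowance.

A *layout* consists of an allowance and a track for each arm, such that conflicting arms have no common plain vertex. A *move* turns one layout into another in one of two ways. It either shifts one step by one unit, or changes the allowance of one arm by one and keeps all tracks. Layouts joined by a sequence of moves are *connected*.

**Lemma 7.** *Take a free multi-configuration of $m$ robots. For each hook, compute $h,h'$ by (3) from the robot at its contact, and assign $\lfloor h+\delta\rfloor$ to its horizontal arm and $\lfloor h'+\delta\rfloor$ to its vertical arm. This is an allowance, and some charging respects it. During a motion, the set of times at which a given hook is full is closed.*

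*Proof.* In the first column of a horizontal corridor, the top robot has $v\le\delta$, and hence all robots do. By (2), the first robot of row $j$ has
$$u\ge\varepsilon(Z+\sigma j-\delta). \tag{5}$$
Since $u$ is nondecreasing along a row, $h\ge-\delta$. Likewise $h'\ge-\delta$. As $(\Omega+1)\delta<1$, inequality (4) shows that we obtain an allowance. In particular, its values are less than $\Lambda$.

Let $R=\lfloor h+\delta\rfloor$. Call a grid vertex *transmitting* for this arm if its $\sigma$-pair satisfies $u_{\rm left}\le u_{\rm right}$. Walk from $x=-\lambda$ to $x=-D$, starting on lane $R$. At the first transmitting vertex strictly to the right of the current point, step to the lane with the next smaller number, and continue in this way.

The walk meets no transmitting vertex on lane $0$. If it did, a chain of inequalities between $u$-values would lead from the first robot of row $j_k+\sigma(R+1)$ to the contact. Then (5) would give $h+\delta\ge R+1$. So the walk defines a track, with unused steps placed at $-D$, and none of its plain vertices is transmitting.

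Conflicting arms have the same sign, so they refer to the same diagonal pair at each vertex of their box. Every such vertex is transmitting for at least one of them. Their tracks therefore share no plain vertex, and they cannot both run straight through the box. Charge the conflict to an arm that has a step in the box. The boxes of an arm are disjoint, so this charging respects the allowance.

Finally, $h$ and $h'$ are continuous in time by Lemma 6. A hook $c$ is full exactly when the one that belongs to its major arm is at least $b(c)-\delta$. ∎

**Lemma 8.** *Every layout has a realization: a free multi-configuration of $m$ robots in which $h$ and $h'$ equal the given allowances at every contact. Connected layouts have equivalent realizations.*

*Proof.* We define $u$; the definition of $v$ is symmetric.

In the horizontal corridor of bundle $a$, order the hooks by increasing $\sigma j_k$. Let $R_k$ be the allowance of the horizontal arm of hook $k$, and let $r_k(i)$ be the number of its steps greater than $i$. At site $(i,j)$ set
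$$u=\varepsilon(Z+\sigma j_k+R_k)\quad\text{for the first }k\text{ with }\ \sigma j\le\sigma j_k+r_k(i).$$
If there is no such $k$, set $u=2Z\varepsilon$. These values increase with the order of the hooks and lie in $[0,\delta]$. Each $r_k$ is nonincreasing, so $u$ is nondecreasing along rows. It is constant along each of the two outermost rows.

It remains to treat the sites that lie only in a vertical corridor. Number the columns of that corridor $1,2,\dots$ from the left. If a site in column $p$ is within $p$ rows of a horizontal corridor that meets this vertical corridor, it takes the value $u$ of the nearest row of the horizontal corridor. All other sites take $u=0$.

*The robots lie in $\mathcal F$.* The side walls allow all displacements in $[0,\delta]^2$. In the first column of a horizontal corridor we have $v=0$ and $u\ge\varepsilon(Z+\sigma j)$, which gives (2). A robot that is not at a contact has $g\le-1+(2K+1)\delta\le-\frac12$, which gives (1). At a contact, $h$ and $h'$ are the allowances, so (4) holds.

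*The robots are disjoint.* Take neighboring sites in columns $i$ and $i+1$ with $u_{\rm left}>u_{\rm right}$. They must both lie in a horizontal corridor. Indeed, if exactly one does, their values are equal. If neither does, then $u_{\rm left}=0$ or the values are equal.

Let $k$ be the hook that defines $u_{\rm right}$. Then
$$\sigma j_{\rm left}>\sigma j_k+r_k(i)\ge\sigma j_k+r_k(i+1)\ge\sigma j_{\rm right}\ge\sigma j_{\rm left}-1 .$$
All the weak inequalities are equalities. So the two sites form the $\sigma$-pair of a plain vertex of the track of $k$, where we regard the track as continuing along lane $0$ from $x=-D$ onward. The same holds for $v$.

A collision therefore requires a horizontal and a vertical track of the same sign with a common plain vertex. For different bundles, the definition of a layout excludes this. Within one bundle, equal signs occur only for a single hook with both signs $+1$. Its two tracks meet at $(i_1+1,j_1+1)$, and neither member of the $(+1)$-pair of this vertex is a site.

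*Moves.* A move changes only $u$-values or only $v$-values. Say it changes $u$-values, and interpolate linearly. Each robot stays in a convex set $F_a$ or $F'_a$, and the conditions on horizontal and vertical neighbors are linear. For a diagonal pair, either the $v$-inequality holds throughout, or the $u$-inequality holds at both ends and hence throughout. ∎

### C. Connecting layouts

Lemmas 7 and 8 are not converses of each other, because we have not shown that a change of charging can be carried out by moves. The next two lemmas supply the moves that we need. Both apply also to *partial* layouts, in which every arm has an allowance but some tracks have been deleted.

**Lemma 9.** *Two partial layouts that differ only in the track of one arm are connected.*

*Proof.* Let $R$ be the allowance of the arm. Call the plain vertices of the tracks in conflict with it *obstacles*. Let $f_p(x)$ be the abscissa of the first obstacle on lane $R-p$ strictly to the right of $x$, or $-D$ if there is none. A track avoids the obstacles exactly when $x_{p+1}\le f_p(x_p)$ for all $p$.

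The functions $f_p$ are nondecreasing. So $x_p$ can be increased by one whenever $x_p<x_{p+1}$ and $x_p<f_{p-1}(x_{p-1})$. Do this for as long as possible.

We claim that in the end $x_p=f_{p-1}(x_{p-1})$ for all $p\ge1$. Otherwise, take the largest $p$ for which the inequality is strict. Then $x_p<-D$, so $p\le R$. Since $x_p$ cannot be increased, $x_{p+1}=x_p<f_p(x_p)$, contrary to the choice of $p$. Thus both tracks lead to the same *greedy* track. ∎

The second lemma is analogous to the removal of a low-degree vertex in graph recoloring [5].

**Lemma 10.** *Let $e$ be an arm in conflict with $\nu$ of the arms that have tracks. Suppose that two partial layouts become connected when the track of $e$ is deleted, by moves during which $R(e)\ge\nu+2$. Then they are connected, by moves that pass through the same allowances.*

*Proof.* For each move we find a track for $e$, with at most $\nu+2$ steps, that is valid both before and after the move. Lemma 9 then lets us switch between these tracks.

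A move creates at most one new plain vertex. Add it to the old obstacles, and run the greedy walk from lane $\nu+2$. Two consecutive obstacles met by the walk lie at consecutive heights and have different abscissae. Two plain vertices of one vertical track at consecutive heights have the same abscissa. So the walk meets at most one obstacle in each box, except that it may meet three in the box of the new obstacle. It meets at most $\nu+2$ obstacles in all, and hence none on lane $0$. ∎

## V. From words to hook systems

Fix the digraph of Lemma 2. We build a hook system whose drawing does not depend on $M$. Only the sizes and the functions $b,d$ do.

Four registers store a word as a pattern of full hooks. Two switches, at least one of which is always full, control the registers. One switch freezes the even-indexed letters and the other freezes the odd-indexed letters. When both are full, a counting argument forces the registers to hold an $M$-word.

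### A. Registers, counters and switches

We give the drawing with real coordinates. A small perturbation and a scaling then produce distinct integer coordinates without changing the crossings. We begin with the *upper half*.

**Registers.** Registers $X$ and $Y$ have bundles $X_z$ and $Y_z$ for $z\in\Sigma$. Registers $A$ and $B$ have bundles $A_{zz'}$ and $B_{zz'}$ for $(z,z')\in E$. These *memory bundles* have size $M$. Each has a minor horizontal segment of sign $+1$ and a major vertical segment of sign $-1$.

The horizontal segments lie at heights in $(20,21)$. From top to bottom they are:

- those of $A$, by increasing first letter;
- those of $X$, by decreasing letter;
- those of $B$, by increasing first letter;
- those of $Y$, by decreasing letter.

The segments of $X_z$ and $B_{z'z}$ extend left to $x=-z-\frac12$. Those of $Y_z$ and $A_{z'z}$ extend to $x=-q-z-\frac12$. The corners of $X,A,B,Y$ have distinct abscissae in $(0,1),(1,2),(2,3),(3,4)$, respectively. Each vertical segment ends just below the diagonal $y=x$.

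**Counters.** A *counter* is a bundle with $d=0$, a major vertical segment of sign $+1$, and a minor segment of sign $-1$ that is too short to cross anything. For a register, let $\gamma=1$ if it is $X$ or $Y$, and $\gamma=|E|-1$ if it is $A$ or $B$.

Table II lists the counters. There is a link counter of each of the four kinds for every $\theta=1,\dots,q$. For a link counter, $\gamma$ denotes the number of bundles of $A$ or $B$ that it crosses. The number $N$ is fixed below.

| Counter | Memory bundles crossed | Size | $b$ of hook $k$ |
|---|---|---|---|
| selector, one per register | the whole register | $M$ | $\gamma k$ |
| link $XA$ | $X_z$ and $A_{zz'}$ with $z\ge\theta$ | $M$ | $\gamma k$ |
| link $AY$ | $A_{z'z}$ and $Y_z$ with $z\ge\theta$ | $M$ | $\gamma k$ |
| link $YB$ | $Y_z$ and $B_{zz'}$ with $z\ge\theta$ | $M$ | $\gamma k$ |
| link $BX$ | $B_{z'z}$ and $X_z$ with $z\ge\theta$ | $M$ | $\gamma k$ |
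| end counter | $X_\#$ | $1$ | $1$ |
| guard, one per register | the whole register | $N$ | $\gamma M$ |
| probe $\alpha$ | $Y_z$ with $z<q-2$ | $1$ | $n+2$ |
| probe $\beta$ | $Y_z$ with $z\ge4$ | $1$ | $n+2$ |

*Table II. The counters of the upper half.*

These crossings can be drawn as follows. Link $BX$ lies at $x=-\theta$ and spans the heights of $X$ and $B$. Link $AY$ lies at $x=-q-\theta$ and spans all four registers. Probe $\beta$ lies near $x=-q-4$ and starts just above $Y$. Every other counter crosses segments that are consecutive in height, and we place it in the strip $-\frac12<x<0$. Both probes continue down to $y=5$.

Selectors, links and the end counter are called *checkers*. We give *ranks* to memory hooks and checker hooks. Hook $k$ has rank

- $4k-3$ in $A$, $B$ and $Y$;
- $4k-2$ in a link $XA$;
- $4k-1$ in $X$;
- $4k$ in a selector or any other link.

The hook of the end counter has rank $4M$. For a memory hook $c$, let $d(c)$ be the number of checker hooks of lower rank in conflict with it. Each crossing selector or link contributes $k-1$ or $k$, so this is affine in $k$.

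**The lower half.** Reflect the memory bundles, checkers and guards in the diagonal, keeping sizes, signs, ranks and $d$. A bar denotes the reflected object. For a checker hook $f$, choose $b(\bar f)$ so that
$$b(f)+b(\bar f)=\text{the number of memory hooks of lower rank in conflict with }f. \tag{6}$$
This is again affine and nonnegative. For a guard, choose $b(\bar f)$ so that $b(f)+b(\bar f)$ is the number of upper hooks of its register. From now on a register includes both of its halves. The major segment of a memory bundle $a$ crosses that of $\bar a$, and that of no other memory bundle.

Put $N=M+2+\sum d(c)$, where the sum is over all memory hooks.

**Switches and relays.** Four more bundles are listed in Table III. All have $b=1$ and $d=0$.

| Bundle | Size | Corner | Horizontal segment | Vertical segment |
|---|---|---|---|---|
| upper relay | $N$ | $(5,19)$ | minor, $-1$, to $x=1$ | major, $+1$, to $y=17$ |
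| switch $Q$ | $1$ | $(6,18)$ | minor, $+1$, to $x=4.5$ | major, $+1$, to $y=5$ |
| lower relay | $N$ | $(19,3)$ | major, $+1$, to $x=17$ | minor, $-1$, to $y=0$ |
| switch $P$ | $1$ | $(18,6)$ | major, $+1$, to $x=-2q-1$ | minor, $+1$, to $y=2$ |

*Table III. Switches and relays.*

The complete list of conflicts is now as follows:

- minor memory arms with counters, as in Table II and its reflection;
- the major arms of each memory bundle $a$ with those of $\bar a$;
- the minor arms of the upper relay with the upper major arms of $A,B,Y$;
- the minor arms of the lower relay with the lower major arms of $X,A,B$;
- the minor arm of $Q$ with the major arms of the upper relay, and the minor arm of $P$ with those of the lower relay;
- the major arm of $P$ with the major arms of $Q$, $\alpha$ and $\beta$.

Finally, hook $k$ of a memory bundle has $b=k+N$ if it is in conflict with a relay, and $b=k$ otherwise.

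Let $\mathcal W$ and $m$ be as in Section IV. Let $s$ and $t$ be the positions with $h=h'=0$ at the contacts of $\alpha$ and $\beta$, respectively.

**Encoding a word.** An $M$-word $w$ *selects* hook $k$ of each of the bundles
$$A_{w_{2k-2}w_{2k-1}},\qquad Y_{w_{2k-1}},\qquad B_{w_{2k-1}w_{2k}},\qquad X_{w_{2k}}\qquad(1\le k\le M).$$
An allowance *encodes* $w$ if the following hold:

- the full upper hooks of $X$ and $Y$ are the selected ones;
- the full upper hooks of $A$ and $B$ are the unselected ones;
- for each upper memory hook $c$, exactly one of $c$ and $\bar c$ is full.

Suppose that the third condition holds. Then an allowance encodes an $M$-word if and only if
$$\text{each checker hook }f\text{ is in conflict with exactly }b(f)\text{ full memory hooks of lower rank.} \tag{7}$$
To see this, note that by (6) it suffices to consider the upper half. Subtract the equations of consecutive hooks of each checker. The selectors then say that each register has exactly one selected hook at each index. A link with threshold $\theta$ says that two copies of a letter are both at least $\theta$ or both less than $\theta$. Taken over all $\theta$, this says that the copies are equal.

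By the choice of ranks, link $XA$ compares index $k$ of $A$ with index $k-1$ of $X$, and for $k=1$ it says that $w_0=0$. The other links compare equal indices. The end counter says that $\#$ occurs exactly once in $X$. Since $\#$ has no successor, this means that $w_{2M}=\#$.

### B. Correctness of the reduction

Call $X$ *locked* when $P$ is full, $Y$ locked when $Q$ is full, and $A$ and $B$ locked when both are full. In the next two lemmas we fix an allowance and a charging that respects it.

**Lemma 11.** *For each upper bundle $a$ of a locked register and each $J\le M$, at least $J$ of the hooks $(a,k),(\bar a,k)$ with $k\le J$ are full. Moreover, exactly half of the hooks of a locked register are full.*

*Proof.* A full switch has minor allowance $0$. Every hook of its relay is then charged on its major arm, so it is full and has minor allowance $0$. Hence the hooks of a locked register pay for all their conflicts with relays.

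This leaves hook $k$ at most $k$ units on its major arm if it is full, and at most $k-1$ otherwise. The first $J$ hooks of $a$ and of $\bar a$ have $J^2$ conflicts with each other. If $\varphi$ of these hooks are full, then $J^2\le J(J-1)+\varphi$, so $\varphi\ge J$. Taking $J=M$ shows that at least half of the register is full.

Now suppose that $\varphi$ full hooks are in conflict with a guard whose hooks have the value $b$. Counting these conflicts gives
$$N\varphi\le Nb+\sum d(c)<N(b+1),$$
so $\varphi\le b$. The values $b$ of the two guards of a register add up to half the number of its hooks. ∎

The next lemma is a weighted form of the counting behind the Gale–Ryser theorem [7], [11].

**Lemma 12.** *If $P$ and $Q$ are both full, then the allowance encodes an $M$-word. Moreover, every full memory hook spends its entire minor allowance on conflicts with checkers.*

*Proof.* Give each ranked hook the *price* $\pi=4M+1-\text{rank}$, which is positive. For a memory hook $c$, let $\psi(c)$ be the total price of the checker hooks of higher rank in conflict with $c$. Then $\psi(c)=\psi(\bar c)$. Because of the selectors, $\psi(a,k)$ is positive and strictly decreasing in $k$.

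Consider the conflicts between full memory hooks and checker hooks. Let $\Pi$ be the sum, over these conflicts, of the price of the hook that is charged. Each conflict costs at least the price of its hook of higher rank. A checker hook $f$ is charged at most $b(f)$ times, and the minor arm of a full hook $c$ at most $d(c)$ times. Summing over both halves,
$$\sum_{c\text{ full}}\bigl(\psi(c)+\pi(c)d(c)\bigr)\le\Pi\le\sum_f\pi(f)b(f)+\sum_{c\text{ full}}\pi(c)d(c). \tag{8}$$

By (6), $\sum_f\pi(f)b(f)$ is the sum of $\psi$ over all upper memory hooks. Let $\chi(a,k)$ be the number of full hooks among $(a,k)$ and $(\bar a,k)$. Then (8) gives
$$\sum_a\sum_{k=1}^M\psi(a,k)\,(\chi(a,k)-1)\le0,$$
where $a$ ranges over the upper memory bundles. With $\psi(a,M+1)=0$, the left side equals
$$\sum_a\sum_{J=1}^M\bigl(\psi(a,J)-\psi(a,J+1)\bigr)\sum_{k\le J}(\chi(a,k)-1).$$
The differences are positive, and the inner sums are nonnegative by Lemma 11. So all inner sums vanish. Thus $\chi=1$ everywhere, and both inequalities in (8) are equalities.

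The first equality says that each of the conflicts considered is charged to its hook of higher rank. The second says that these conflicts use up $b(f)$ for every checker hook $f$, and $d(c)$ for every full memory hook $c$. This gives (7) and the second assertion. ∎

**Lemma 13.** *Suppose that a motion of $m$ robots starts with a robot at $s$ and ends with a robot at $t$. Then the $M$-words encoded during the motion include a sequence, from an initial word to a final word, in which consecutive words agree at all even indices or at all odd indices. In particular, the first and last words are equivalent.*

*Proof.* Use the allowances of Lemma 7, with time running over $[0,1]$. Let $I_P$ and $I_Q$ be the closed sets of times at which $P$ and $Q$ are full. They cover $[0,1]$, because the conflict between $P$ and $Q$ must be charged to one of them. By Lemma 12, a word is encoded at every time in $I=I_P\cap I_Q$.

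At time $0$, the major allowance of $\alpha$ is $0$. So $P$ pays for its conflict with $\alpha$. This uses its only unit, so $Q$ pays for the conflict between $P$ and $Q$. Hence $0\in I$. By Lemma 12, no full memory hook can pay for a conflict with $\alpha$. So no full memory hook has such a conflict, and the encoded word is initial. In the same way $1\in I$, and the word at time $1$ is final.

By the closedness in Lemma 7, every hook that is full at a time sufficiently close to $\tau$ is also full at $\tau$. By Lemma 11, the number of full hooks of $X$ is constant on $I_P$. So the set of full hooks of $X$ is locally constant on $I_P$. The same holds for $Y$ on $I_Q$.

The encoded word is therefore locally constant on the compact set $I$. It changes finitely many times, and each change occurs across an open interval that misses $I$ and has its endpoints in $I$. Such an interval is connected, so it lies entirely in $I_P$ or entirely in $I_Q$. The words at its ends then agree on $X$ or on $Y$.

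Finally, indices of equal parity are not adjacent, so the letters in which two such words differ can be changed one at a time. ∎

**Lemma 14.** *If an initial $M$-word is equivalent to a final $M$-word, then there are free multi-configurations $S\equiv T$ of size $m$ with $s\in S$ and $t\in T$.*

*Proof.* We associate a layout with each word, connect the layouts of words that differ in one letter, and then treat $s$ and $t$.

*The layout of a word $w$.* Give the allowances $(b-1,\Omega)$ to the memory hooks that are not full in the encoding of $w$. Give $(b,d)$ to all other hooks. Charge the conflicts as follows.

- A memory hook that is not full pays for all conflicts of its minor arm.
- Between a full memory hook and a checker hook, the one of higher rank pays.
- Guards and probes pay for all their remaining conflicts.
- Between $(a,k)$ and $(\bar a,k')$, the one with the larger index pays. If $k=k'$, the full one pays.
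- Memory hooks pay for their conflicts with relays, and relays pay for their conflicts with switches.
- $Q$ pays for its conflict with $P$.

By (7) and the definitions of $b$ and $d$, this charging respects the allowance. Each checker hook $f$ is charged exactly $b(f)$ times.

For a conflict $\kappa$ of an arm $e$, let $r(e,\kappa)$ be the number of conflicts charged to $e$ whose boxes are nearer to its corner than the box of $\kappa$. Whenever $\kappa=\{e,e'\}$ is charged to $e$, give $e$ a step where it meets lane $r(e',\kappa)$ of $e'$. There are no other steps. Then $e'$ runs along that lane through the box, and $e$ has no plain vertex on it. We obtain a layout $\mathcal T(w)$.

*Changing one letter.* Suppose that $w$ and $w'$ differ at one odd index, so that they agree on $X$. We simplify $\mathcal T(w)$ and $\mathcal T(w')$ by the same four operations. Tracks are replaced by means of Lemma 9 and deleted by means of Lemma 10. The latter always applies to an arm whose allowance stays at least $n+2$.

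1. Delete the major tracks of the probes. Let $(x^*,y^*)$ be the point where lanes $0$ of the major arms of $P$ and $Q$ meet. The track of $P$ has no step, and that of $Q$ has a single step, at $y^*$. Give $P$ a step at $x^*$. This is valid: the plain vertices of $P$ have $y\ge y^*$ and $x\ne x^*$, while those of $Q$ with $y\ge y^*$ have $x=x^*$. Now remove the step of $Q$.

2. Change the allowances of $Q$ to $(0,\Omega)$ and delete its minor track. The major arms of the upper relay have no conflicts left, so we can remove their steps. Change the allowances of these relay hooks to $(0,\Omega)$ and delete their minor tracks.

3. Each upper major arm of $A,B,Y$ has $M$ conflicts left. Its allowance will stay at least $b-1\ge N\ge M+2$, so we can delete its track. From each lower major track of $A,B,Y$, remove the steps made for conflicts with these arms. Those steps are farther from the corner than the relay, so nothing changes in the remaining boxes. At most $b-1$ steps remain.

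4. Give all hooks of $A,B,Y$ the allowances $(b-1,\Omega)$, and delete their minor tracks.

The two resulting partial layouts have the same allowances, and they agree in the box of $P$ and $Q$. We claim that they also agree in the box of every other remaining conflict $\kappa$. Such a conflict is charged in the same way for $w$ and $w'$. So it suffices to check that $r(e,\kappa)$ is the same for $w$ and $w'$, for both arms $e$ of $\kappa$.

This is immediate for arms of $X$, for counters that cross only $X$, and for relays and switches, since none of their charges change. For a lower major arm of $A$ or $B$, the remaining conflicts are those with the relay, and they are the ones nearest to its corner. Finally, let $f$ be a hook of a link involving $X$. Its conflicts with $X$ and its conflicts with the other register form two disjoint intervals along its arm. The charges in the first interval are unchanged, and the total is $b(f)$ for both words. So the total in the second interval is unchanged as well. This proves the claim.

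We may therefore replace the tracks of one partial layout by those of the other, one at a time, using Lemma 9. Hence $\mathcal T(w)$ and $\mathcal T(w')$ are connected.

If $w$ and $w'$ differ at an even index, exchange the roles of $P$ and $Q$, of $X$ and $Y$, and of the two halves. Operation 1 then consists only of deleting the tracks of the probes, because the major track of $P$ already has no step.

*The two ends.* If $w$ is initial, then $\alpha$ is charged only for its conflict with $P$. Charge this conflict to $P$ instead, give $\alpha$ the allowances $(0,0)$, and build the tracks as before. The realization of this layout contains $s$.

Now restore the allowance of $\alpha$ and delete the major tracks of both probes. The result differs from $\mathcal T(w)$, with the same two tracks deleted, only in the major track of $P$. So the new layout is connected to $\mathcal T(w)$. The same argument applies to $\beta$, $t$ and a final word. Lemma 8 completes the proof. ∎

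**Theorem 15.** *Single-to-single motion planning for unit-square robots translating amid polygonal obstacles, with the number of robots and the coordinates in binary, is EXPSPACE-complete under polynomial-time reductions. There is an absolute constant $n_0$ such that it remains so for workspaces with at most $n_0$ vertices.*

*Proof.* Membership is Lemma 1. By padding, some EXPSPACE-complete language $\mathcal L$ is decidable in space $O(2^\ell)$. Fix its digraph from Lemma 2. Given $\xi$, let $M$ have binary expansion $1\xi$, and construct $(\mathcal W,m,s,t)$ as above. By Lemmas 2, 13 and 14, this is a yes-instance if and only if $\xi\in\mathcal L$.

The drawing is independent of $\xi$. So $\mathcal W$ is a union of a fixed number of convex polygons of bounded complexity, and it has a bounded number of vertices. Both $N$ and $n$ are $O(M^2)$, and every other integer parameter is polynomial in $M$. The sites form a fixed number of lattice rectangles and lattice triangles, so $m$ can be computed with Pick's formula. The instance therefore has $O(|\xi|)$ bits and is computable in polynomial time. ∎

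**Corollary 16.** *There is a constant $\eta>0$ such that single-to-single, with $m$ in binary, cannot be decided in space $O(2^{\eta L})$. It has no polynomial-time reduction to multi-to-multi, multi-to-single or multi-to-single-restricted.*

*Proof.* By the space hierarchy theorem, some language is decidable in space $O(2^\ell)$ but not in space $O(2^{\ell/2})$. The reduction above applies to this language and produces instances of length $O(\ell)$. This gives the first claim. The second follows because the other three problems are in PSPACE. ∎

Together with Lemma 1, this places the space complexity of the problem at $2^{\Theta(L)}$.

**Corollary 17.** *There is an infinite family of yes-instances of single-to-single, with $m$ in binary and a bounded number of vertices, in which every piecewise-linear solution has $2^{2^{\Omega(L)}}$ pieces. Within one piece, all robots may move simultaneously at constant velocities.*

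*Proof.* In Lemma 2, use a machine that counts to $2^{2M-2}$ and then accepts. Under the unsplit rules, the component of the marked string is a tree directed towards that string. So at least $2^{2M-2}$ applications of rules or their inverses are needed to reach it from the blank string.

One change of a letter accounts for at most two applications. Consecutive words in Lemma 13 differ in at most $M$ letters. Every solution therefore encodes at least $2^{2M-2}/(2M)$ distinct words.

During one linear piece, $h$ and $h'$ are affine in time, so each hook changes between full and not full at most once. One piece thus encodes $O(n)=O(M^2)$ words. Since $L=O(\log M)$, the bound follows. ∎

## VI. Concluding remarks

For the three problems of [12] that list the robots, and for single-to-single with $m$ in unary, the lower bound cannot be raised above PSPACE. With $m$ in binary, single-to-single is EXPSPACE-complete, and a bounded number of walls suffices.

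The constant $n_0$ depends on a fixed Turing machine and is large; we have not tried to reduce it. Our workspaces have holes and exponentially long corridors, and the slanted edges are essential to the proof. We do not know the complexity of single-to-single with binary $m$ in simple polygons, in rectilinear polygons, or for unit discs.

## References

[1] M. Abrahamsen, K. Buchin, M. Buchin, L. Kleist, M. Löffler, L. Schlipf, A. Schulz and J. Stade. Reconfiguration of unit squares and disks: PSPACE-hardness in simple settings. *SoCG*, 2025. arXiv:2412.21017.

[2] M. Abrahamsen and J. Stade. Hardness of packing, covering and partitioning simple polygons with unit squares. *FOCS*, 2024. arXiv:2404.09835.

[3] H. Ani, M. Coulombe, E. D. Demaine, J. Diomidova, T. Gomez, D. Hendrickson and J. Lynch. Complexity of motion planning of arbitrarily many robots: gadgets, Petri nets, and counter machines. arXiv:2306.01193, 2023.

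[4] T. Brocken, G. W. van der Heijden, I. Kostitsyna, L. E. Lo-Wong and R. J. A. Surtel. Multi-robot motion planning of $k$-colored discs is PSPACE-hard. *FUN*, 2021. arXiv:2004.12144.

[5] L. Cereceda, J. van den Heuvel and M. Johnson. Connectedness of the graph of vertex-colourings. *Discrete Mathematics* 308, 2008.

[6] D. El-Khechen, M. Dulieu, J. Iacono and N. van Omme. Packing $2\times2$ unit squares into grid polygons is NP-complete. *CCCG*, 2009.

[7] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics* 7, 1957.

[8] D. Gottesman and S. Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. *FOCS*, 2009.

[9] R. A. Hearn and E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science* 343, 2005.

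[10] J. E. Hopcroft, J. T. Schwartz and M. Sharir. On the complexity of motion planning for multiple independent objects; PSPACE-hardness of the "warehouseman's problem". *International Journal of Robotics Research* 3(4), 1984.

[11] H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics* 9, 1957.

[12] K. Solovey and D. Halperin. On the hardness of unlabeled multi-robot motion planning. *International Journal of Robotics Research* 35(14), 2016. arXiv:1408.2260.

[13] M. Wrochna. Reconfiguration in bounded bandwidth and tree-depth. *Journal of Computer and System Sciences* 93, 2018. arXiv:1405.0847.
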